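# Stability of On-Policy Gradient Descent from the Decay of Its Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Laskey, Tanwani and Goldberg proved that online gradient descent has bounded dynamic regret on imitation learning problems that are stable and well conditioned. Their proof tracks the moving optima of the losses. A later proof obtains an equilibrium policy and tracks the distance to it. We give a proof that needs neither. The gradient observed by the learner shrinks by a fixed factor in every round, and its squared norm bounds the regret of that round. The argument takes a few lines, invokes no outside theorem, and gives the original result under weaker hypotheses.**

## I. Introduction

An on-policy imitation learner is trained on the states that its own policy visits, so each update changes the next loss. Cheng and Boots [1] showed that follow-the-leader nevertheless converges when the sensitivity $\beta$ of the loss to the policy is less than its strong convexity $\alpha$. The main theorem of Lee, Laskey, Tanwani and Goldberg [5, Theorem 5.7] concerns online gradient descent on $\gamma$-smooth losses. It states that if $\alpha^2>2\beta\gamma$, then a particular stepsize makes the average dynamic regret vanish. Their proof, which gives the rate $O(1/N)$, uses three lemmas to bound the motion of the optima and the learner's distance from them in terms of each other.

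The simplest earlier proof we know is due to Cheng, Lee, Goldberg and Boots [2, 4], who also weakened the hypothesis to $\beta<\alpha$. They show that the on-policy gradient field is strongly monotone, and then quote from [3] the existence of an equilibrium and the linear convergence of the projection algorithm to it. A separate reduction theorem converts distance from the equilibrium into dynamic regret. Related analyses in performative prediction [7, 6] also establish convergence to an equilibrium.

We instead compare each gradient with the next one. For a fixed objective this is a known technique: Taylor, Hendrickx and Glineur [9, Theorem 3.2] contract the gradient norm using only consecutive iterates. Our two estimates are also classical. One is the expansion of a square behind Zarantonello's contraction method [10], which appears in the earlier proofs too, and the other is Polyak's bound on suboptimality by the gradient [8]. Our observation is that the change of distribution adds only $\beta$ times the stepsize to the contraction factor, so these two estimates already prove the theorem. This paper contributes:

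1) A direct proof of the theorem of [5] that uses no optimal parameter, path variation or equilibrium.
2) The same bound, by the same argument, for the projected algorithm.

## II. Preliminaries

Policies $\pi_\theta$ are indexed by a convex subset $\Theta$ of a Euclidean or real Hilbert space. We exclude the trivial case in which $\Theta$ is a single point. Let $J(\tau,\pi)$ be the loss of $\pi$ relative to the expert along a trajectory $\tau$, and let $p(\tau;\pi)$ be the distribution of trajectories under $\pi$. In round $n$ the learner executes $\pi_{\theta_n}$ and observes, without sampling error, the function

$$f_n(\theta):=\mathbb{E}_{p(\tau;\pi_{\theta_n})}J(\tau,\pi_\theta).$$

We write $\nabla_n(\theta):=\nabla f_n(\theta)$, and $g_n:=\nabla_n(\theta_n)$ for the gradient at the current parameter.

## III. Algorithms

### A. Online Gradient Descent

Given $\theta_1\in\Theta$ and a stepsize $\eta>0$, the algorithm of [5] sets

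$$\theta_{n+1}=\theta_n-\eta g_n.$$

As in [5], its iterates are understood to lie in $\Theta$, where the assumptions are imposed.

### B. Projected Online Gradient Descent

If $\Theta$ is closed, this can be enforced by setting $\theta_{n+1}=P(\theta_n-\eta g_n)$, where $P$ is the nearest-point projection onto $\Theta$. This is the version studied in [2, 4].

## IV. Dynamic Regret

The regret of round $n$ measures how far the current policy is from the best one on its own distribution. The dynamic regret is the sum of these gaps:

$$r_n:=f_n(\theta_n)-\inf_{\theta\in\Theta}f_n(\theta),\qquad R_D:=\sum_{n=1}^N r_n.$$

## V. Guarantees

We use the assumptions of [5], except that we need no bound on the gradients or on the diameter of $\Theta$. There are constants $\alpha,\beta,\gamma>0$ such that the following hold for all $m,n$ and all $\theta,\theta'\in\Theta$.

*Assumption 5.1 (Strong Convexity):*
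$$f_n(\theta')\ge f_n(\theta)+\langle\nabla_n(\theta),\theta'-\theta\rangle+\frac{\alpha}{2}\|\theta'-\theta\|^2.$$

*Assumption 5.2 (Smoothness):*
$$\|\nabla_n(\theta)-\nabla_n(\theta')\|\le\gamma\|\theta-\theta'\|.$$

*Assumption 5.3 (Dynamics Regularity):*
$$\|\nabla_n(\theta)-\nabla_m(\theta)\|\le\beta\|\theta_n-\theta_m\|.$$

Adding Assumption 5.1 to itself with $\theta$ and $\theta'$ exchanged gives

$$\langle\nabla_n(\theta)-\nabla_n(\theta'),\theta-\theta'\rangle\ge\alpha\|\theta-\theta'\|^2. \tag{1}$$

In particular, $\alpha\le\gamma$.

### A. Online Gradient Descent

*Theorem 5.4:* Suppose the assumptions hold, $\beta<\alpha$, and $0<\eta<2(\alpha-\beta)/\gamma^2$. Then

$$q:=\sqrt{1-2\alpha\eta+\gamma^2\eta^2}+\beta\eta$$

is less than $1$, and online gradient descent satisfies

$$r_n\le\frac{\|g_1\|^2}{2\alpha}\,q^{2(n-1)},\qquad\text{hence}\qquad R_D\le\frac{\|g_1\|^2}{2\alpha(1-q^2)}.$$

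*Proof:* Let $h=\nabla_n(\theta_n)-\nabla_n(\theta_{n+1})$. Since $\theta_n-\theta_{n+1}=\eta g_n$, inequality (1) and Assumption 5.2 give $\langle h,g_n\rangle\ge\alpha\eta\|g_n\|^2$ and $\|h\|\le\gamma\eta\|g_n\|$. Therefore

$$\|\nabla_n(\theta_{n+1})\|^2=\|g_n-h\|^2\le(1-2\alpha\eta+\gamma^2\eta^2)\|g_n\|^2.$$

By Assumption 5.3,

$$\|g_{n+1}\|\le\|\nabla_n(\theta_{n+1})\|+\beta\eta\|g_n\|\le q\|g_n\|. \tag{2}$$

Thus $\|g_n\|\le q^{n-1}\|g_1\|$, and $\sqrt{1+x}\le1+x/2$ shows that $q\le1-\eta(\alpha-\beta-\gamma^2\eta/2)<1$. Finally, for every $\theta\in\Theta$, Assumption 5.1 and completing the square give

$$f_n(\theta_n)-f_n(\theta)\le\langle g_n,\theta_n-\theta\rangle-\frac{\alpha}{2}\|\theta_n-\theta\|^2\le\frac{\|g_n\|^2}{2\alpha}. \tag{3}$$

So $r_n\le\|g_n\|^2/(2\alpha)$, and the bounds follow. ∎

The theorem of [5] is a special case. Its hypotheses are phrased in terms of $\lambda=\beta/\alpha$ and $\psi=\alpha/\gamma$.

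*Corollary 5.5 (Theorem 5.7 of [5]):* Suppose the assumptions hold, $\lambda<1$, $2\lambda<\psi$, and

$$\eta=\frac{\alpha(\alpha^2-2\beta\gamma)}{2\gamma^2(\alpha^2-\beta^2)}.$$

Then $R_D=O(1)$, so $R_D/N=O(1/N)\to0$.

*Proof:* From $2\beta\gamma<\alpha^2$ and $\alpha\le\gamma$ we get $\beta<\alpha/2$ and $\beta^2<2\beta\gamma<\alpha^2$. Hence $0<\eta<\alpha/(2\gamma^2)<2(\alpha-\beta)/\gamma^2$, and Theorem 5.4 applies. ∎

This stepsize is the one used in the proof in [5]. The statement printed there exchanges $\beta$ and $\gamma$ in the denominator, a misprint that would make $\eta$ negative or undefined.

The proof of the theorem is now complete. The rest of this section shows that the method also recovers the constant of [5] and covers the projected setting of [2, 4].

*Remark 5.6:* If $\Theta$ has diameter $D$ and the gradients are bounded by $G$, the proof in [5] ends with $R_D\le GD/(1-\rho-c\eta)$, where $\rho=\sqrt{1-\alpha\eta+\gamma^2\eta^2}$ and $c=\beta\gamma/\alpha$. The first inequality in (3) gives $r_n\le D\|g_n\|\le GDq^{n-1}$, so $R_D\le GD/(1-q)$. This implies their bound, because $q\le\rho+c\eta<1$. Here the first inequality holds term by term. The second holds because, under the hypotheses of Corollary 5.5, $c\eta<1/4$ and $(1-c\eta)^2-\rho^2=\eta(\alpha-2c)/2>0$.

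### B. Projected Online Gradient Descent

With a constraint, the gradient need not tend to zero. We replace it with the residual gradient used in [9].

*Theorem 5.7:* If $\Theta$ is closed, Theorem 5.4 holds verbatim for the projected algorithm.

*Proof:* We use two standard properties of projection onto a closed convex set: $P$ is $1$-Lipschitz, and $\langle y-P(y),P(y)-\theta\rangle\ge0$ for every $y$ and every $\theta\in\Theta$. Let $y_1=\theta_1$ and $y_{n+1}=\theta_n-\eta g_n$, so that $\theta_n=P(y_n)$. Define

$$\tilde g_n:=\frac{y_n-y_{n+1}}{\eta}=g_n+\frac{y_n-\theta_n}{\eta}.$$

By the second property, $\langle g_n,\theta_n-\theta\rangle\le\langle\tilde g_n,\theta_n-\theta\rangle$, so (3) holds with $\tilde g_n$ in place of $g_n$.

Now let $d=\theta_n-\theta_{n+1}$ and take $h$ as before. Then $\langle h,d\rangle\ge\alpha\|d\|^2$, $\|h\|\le\gamma\|d\|$, and

$$\eta\tilde g_{n+1}=(d-\eta h)+\eta\big(\nabla_{n+1}(\theta_{n+1})-\nabla_n(\theta_{n+1})\big).$$

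Expanding $\|d-\eta h\|^2$ and applying Assumption 5.3 gives $\eta\|\tilde g_{n+1}\|\le q\|d\|$. By the first property, $\|d\|\le\|y_n-y_{n+1}\|=\eta\|\tilde g_n\|$. Thus $\|\tilde g_{n+1}\|\le q\|\tilde g_n\|$. Since $\tilde g_1=g_1$, the bounds follow. ∎

## VI. Discussion and Future Work

Inequality (2) explains the stability condition. To first order in $\eta$, a step removes at least a fraction $\alpha\eta$ of the gradient norm, and the resulting change of distribution restores at most a fraction $\beta\eta$. The learner therefore makes progress when $\beta<\alpha$.

The earlier proofs measure progress by the distance to a point that the learner does not know. In [5] that point moves, so its motion must be bounded. In [2, 4] it must be shown to exist, and since it need not minimize the current loss, its relation to the regret requires another argument. The gradient belongs to the current loss and bounds the current regret directly, so these steps disappear. The regret guarantee loses nothing as a result: the stepsize range of Theorem 5.4 contains the range $\eta<2(\alpha-\beta)/(\gamma+\beta)^2$ of [4]. The parameters also converge linearly, since the $n$th step has length at most $\eta q^{n-1}\|g_1\|$.

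Our argument relies on exact gradients and on an inner-product norm. It would be interesting to know whether sampled gradients or mirror descent admit an equally short analysis.
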